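# Global Optimization of Star-Shaped Funnels at a Cost Linear in the Relative Volume of the Largest Step

Claude

*Autonomous unpublished manuscript*

**Abstract**

The success of basin hopping and of local optima smoothing is usually attributed to a funnel structure in the step function that maps each point to the value reached by a local search. This structure has a precise meaning for functions of one variable. It has remained unclear which version of it makes a problem tractable when the number of variables grows.

We consider functions on $\mathbb R^n$ that are nonincreasing along every segment directed to any point of an unknown convex bottom $K$. We assume that $K$ contains a ball of radius $\rho$ and lies in a known ball of radius $R$, and that every level set above the minimum has volume at most $M\operatorname{vol}K$, where $M\ge1$. We prove that a randomized algorithm finds a global minimizer with $M\cdot\mathrm{poly}(n,\log(R/\rho))$ exact evaluations, using only comparisons. Sublevel sets need not be convex, and the number of steps is irrelevant. The factor $M$ is necessary. If descent is assumed only towards a single minimizer, exponentially many evaluations may be needed, even when no step is larger than the bottom one.

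**Keywords:** global optimization, local search, funnel, basin hopping, smoothing transformation, oracle complexity

## 1 Introduction: funnels and plateaux in global optimization

Consider the problem of minimizing a function $f$ over a box $S\subset\mathbb R^n$ when a local search routine $\mathcal{LS}$ is available. Two-phase methods such as Multistart and basin hopping [Wales and Doye, 1997, Leary, 2000] work in effect on
$$L(x)=f(\mathcal{LS}(x)),$$
which is constant on each basin of attraction. One evaluation of $L$ costs one local search. When basin hopping solves a problem with exponentially many local minima, the usual explanation is that the steps of $L$ form a funnel.

[Addis et al., 2003] formalized this for $n=1$, by requiring the steps to descend from both sides to a bottom step. They proved that the gaussian transform of such a function is unimodal, and they built a successful heuristic on the idea of smoothing $L$. They left open the corresponding notion for $n>1$, suggesting some form of descending path of steps. The underlying question is whether a funnel makes global optimization tractable in high dimension. Convergence guarantees exist for variants of basin hopping [Lauga et al., 2026], and it has been argued heuristically that the absence of traps in $L$ should lead to polynomial running time [Herman et al., 2025].

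The one-dimensional condition can be read in $\mathbb R^n$ in three ways. We may ask that $L$ be nonincreasing along some path to a minimizer, along all segments to one minimizer, or along all segments to *every point of the bottom step*. We show that the first two readings allow exponentially hard functions $L$, even if no step is larger than the bottom one (Theorem 8). The third is sufficient. Our main result (Theorem 7) is that, if the convex bottom contains a ball of radius $\rho$ and lies in $B(0,R)$, and no step has more than $M\ge1$ times its volume, then
$$M\cdot\mathrm{poly}\big(n,\log(R/\rho)\big)$$
local searches find a global minimum with probability at least $1/2$.

Multistart pays for the volume of the whole search domain, measured in units of the bottom basin. On such a funnel it is enough to pay for the volume of *one* step. In particular the cost is polynomial when the bottom step is the largest. This is a natural regime, since deeper minima have been observed to have larger basins on potential energy landscapes [Massen and Doye, 2007].

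The closest earlier result is the polynomial algorithm of [Lee and Valiant, 2016] for star-convex functions. Star-convexity forces a proportional decrease along each segment to the minimizer, and so excludes plateaux above the minimum. Random walk methods such as [Bertsimas and Vempala, 2004] rely on convex sublevel sets, and the global comparison-based guarantees of [Scheinberg and Xiong, 2026] concern convex, plateau-free preferences. Star-shaped sets can be sampled from a warm start in time polynomial in, among other parameters, the ratio between their volume and that of their kernel [Chandrasekaran et al., 2010, Vempala and Wibisono, 2026]. For the sublevel sets of a funnel this ratio is typically exponential. To our knowledge, no polynomial bound was known for the class considered here, even for $M=1$.

Our algorithm keeps an ellipsoid containing the bottom. If $L$ varies near its center, a gaussian transform yields a cutting plane (Section 2). This part adapts ideas of Lee and Valiant: cuts from blurred gradients, control of the derivative in the width, and sampling of narrow gaussians inside wide ones. The main difficulty arises when the center lies on a plateau, where there is no local information. For this case we introduce a nonlinear smoothing that preserves the funnel property in every dimension, and show that a random walk guided by it leaves the plateau in time linear in $M$ (Section 3).

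## 2 Smoothing sublevel sets

### 2.1 Theoretical framework

Let $n\ge2$ and let $K\subset\mathbb R^n$ be open and convex. A Borel function $L:\mathbb R^n\to\mathbb R$ is a *funnel with bottom $K$* if
$$L((1-s)x+sy)\le L(x)\qquad\text{for all }x\in\mathbb R^n,\ y\in K,\ s\in[0,1].\tag{1}$$
Every point of $K$ then attains the minimum $L^\star$. The *steps* are the sets $\{L=t\}$ with $t>L^\star$. We are given $R$, $\rho$ and $M\ge1$ such that
$$K\subset B(0,R),\qquad K\text{ contains a ball of radius }\rho,\qquad \operatorname{vol}\{L=t\}\le M\operatorname{vol}K\quad(t>L^\star).\tag{2}$$

Two conventions connect this definition with local searches.

* If $L$ is given only on a closed convex set $S\supset K$, we use $\arctan L$ on $S$ and $2+\operatorname{dist}(x,S)$ outside. This preserves (1) and adds only steps of volume zero.
* Distinct local minima may have equal values. Suppose there are finitely many of them and that (1) is strict whenever its two points lie in different basins, as in the definition of Addis et al. We then break ties by the coordinates of the local minima and replace $L$ by the resulting rank. This preserves (1) and makes each step a single basin.

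We count evaluations of $L$, assuming exact real arithmetic and exact sampling. Put
$$m=\big\lceil\max\{m_0,\ n\log(eR/\rho)\}\big\rceil,\qquad \sigma_0=m^{-3},$$
where $m_0$ is a sufficiently large absolute constant. Note that $n\le m$. If $M>e^m$, then $\lceil e^m\rceil$ uniform points of $B(0,R)$ hit $K$ with probability above $1/2$. We may therefore assume $M\le e^m$.

We call an event *negligible* if its probability is at most $e^{-cm^2}$. Here and below $c,C$ denote positive absolute constants. A union of $M\cdot\mathrm{poly}(m)$ negligible events is negligible, with a smaller $c$.

Condition (1) and the ratio $M$ are affinely invariant. In Sections 2 and 3 we use coordinates in which the current ellipsoid is the unit ball $B$, so that
$$K\subset B,\qquad \operatorname{vol}K\ge e^{-m}\operatorname{vol}B.\tag{3}$$
The volume of a convex body is at most its inradius times its surface area, and the surface area of $K$ is at most $n\operatorname{vol}B$. Hence $K$ contains an open ball $B(y_0,e^{-2m})$.

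A *cut* is a unit vector $\nu$ such that $\nu\cdot y\le 1/(2n)$ for all $y\in K$.

### 2.2 Cuts from gaussian transforms

Let $A$ be $\{L<t\}$ or $\{L\le t\}$, where $t$ is an observed value, so that membership in $A$ is a comparison. Let $\xi$ denote a standard gaussian vector and define
$$u(b,\sigma)=\mathbb P(b+\sigma\xi\in A),$$
$$G=\sigma\nabla_bu=\mathbb E\big[\xi\,\mathbf 1_A(b+\sigma\xi)\big],\qquad H=\sigma\partial_\sigma u=\mathbb E\big[(\|\xi\|^2-n)\mathbf 1_A(b+\sigma\xi)\big].$$
An indicator has variance at most $1/4$, so $\|G\|\le1/2$ and $|H|\le\sqrt n$ by Cauchy–Schwarz. Consequently
$$|u(b',\sigma')-u(b,\sigma)|\le\frac{\|b'-b\|}{2\sigma}+\sqrt n\,\Big|\log\frac{\sigma'}{\sigma}\Big|.\tag{4}$$
Using medians of sample means, $u$, $G$ and $H$ can be estimated to any accuracy $m^{-C}$ with $\mathrm{poly}(m)$ evaluations and negligible failure. This holds however small $\sigma$ is.

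The *score* of a pair $(b,\sigma)$ is
$$\Gamma(b,\sigma)=b\cdot G+\sigma H+\frac{\|G\|}{2n}.$$
Put $\kappa=m^{-13}$. We call the pair *useful* if $\|b\|\le2$, $\sigma\le1$ and $\Gamma\ge\kappa$.

**Theorem 1** *Suppose we can draw a random pair that is useful with probability at least $\kappa$. Then $\mathrm{poly}(m)$ evaluations yield a cut, except on a negligible event.*

**Proof** Let $y\in K$. By (1), $u(b+s(y-b),(1-s)\sigma)\ge u(b,\sigma)$ for $0\le s<1$. Differentiating at $s=0$ gives $(y-b)\cdot G\ge\sigma H$, that is,
$$y\cdot G+\frac{\|G\|}{2n}\ge\Gamma(b,\sigma).\tag{5}$$
Draw $m^2/\kappa$ pairs. At least one is useful, except with probability $e^{-m^2}$. For each pair with $\|b\|\le2$ and $\sigma\le1$, estimate $G$ and $H$ within $\kappa/20$, and thus $\Gamma$ within $\kappa/5$.

Select a pair whose estimated score is at least $\kappa/2$. Its true score is at least $3\kappa/10$. By (5), the estimate $\hat G$ satisfies $y\cdot\hat G+\|\hat G\|/(2n)>0$ for all $y\in K$. Hence $\hat G\ne0$, and $-\hat G/\|\hat G\|$ is a cut. $\square$

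Useful pairs can be drawn in two situations. In the first, both $A$ and its complement are visible near the center. They may be interleaved so finely that the gradient of $u$ is tiny, and we must search over scales.

**Theorem 2** *Given $\sigma_1\le\sigma_0$ with $0.004\le u(0,\sigma_1)\le0.996$, a cut can be found with $\mathrm{poly}(m)$ evaluations, except on a negligible event.*

**Proof** Put $\sigma_2=e^{-4m}\sigma_1$. For $\sigma\in[\sigma_2,\sigma_1]$ let $b_\sigma\sim N(0,(\sigma_1^2-\sigma^2)I)$ and
$$\Phi(\sigma)=\mathbb E\big[u(b_\sigma,\sigma)\,(1-u(b_\sigma,\sigma))\big].$$
The mean $\mathbb E\,u(b_\sigma,\sigma)=u(0,\sigma_1)$ is constant. The heat equation gives $\frac{d}{d\sigma}\mathbb E\,u(b_\sigma,\sigma)^2=-2\sigma\,\mathbb E\|\nabla_b u(b_\sigma,\sigma)\|^2$. Therefore
$$\frac{d\Phi}{d\log\sigma}=2\,\mathbb E\|G(b_\sigma,\sigma)\|^2.\tag{6}$$

We have $\Phi(\sigma_1)>0.0039$, and we now show that $\Phi(\sigma_2)$ is small. It equals $\mathbb P(X\in A,\ X'\notin A)$, where $X=b_{\sigma_2}+\sigma_2\xi$ and $X'=b_{\sigma_2}+\sigma_2\xi'$ with independent $\xi,\xi'$. Both points have law $N(0,\sigma_1^2I)$.

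Put $s=e^{-m}\sigma_1$ and $X''=(1-s)X'+sy_0$. By (1), $X'\in A$ implies $X''\in A$. If $\|X-X'\|<se^{-2m}$, then $X''\in(1-s)X+sK$, so $X\in A$ also implies $X''\in A$. Using Markov's inequality and (4),
$$\Phi(\sigma_2)\le\mathbb P\big(\|X-X'\|\ge se^{-2m}\big)+u(sy_0,(1-s)\sigma_1)-u(0,\sigma_1)\le 2ne^{-2m}+e^{-m}.$$

Now draw $\log\sigma$ uniformly in $[\log\sigma_2,\log\sigma_1]$ and then draw $b=b_\sigma$. Since $\Phi(\sigma_1)-\Phi(\sigma_2)\ge1/300$, (6) gives $\mathbb E\|G\|^2\ge1/(2400m)$. So $\|G\|\ge1/m$ with probability at least $1/(2400m)-m^{-2}$. Moreover $\|b\|\le1/(4n)$ except with probability $16n^3\sigma_0^2\le16m^{-3}$. Both events therefore hold with probability at least $\kappa$, and then
$$\Gamma\ge\frac{\|G\|}{4n}-\sigma_0\sqrt n\ge\frac1{4m^2}-m^{-5/2}\ge\kappa.$$
Theorem 1 applies. $\square$

In the second situation $A$ is almost absent near the center but has been detected elsewhere.

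**Theorem 3** *Suppose $u(0,\sigma_0)\le1/100$. Given $z$ with $\|z\|\le5/4$ and $u(z,\sigma_0/n)\ge1/8$, a cut can be found with $\mathrm{poly}(m)$ evaluations, except on a negligible event.*

**Proof** Put $\sigma'=\sigma_0/n\ge m^{-4}$ and $a_0=m^{-4}$. Draw $w\sim N(0,\sigma_0^2I)$ and, independently, $a$ uniformly in $[a_0,1]$. Set
$$b=(1-a)w+az,\qquad \sigma=a\sigma',\qquad \varphi_w(a)=u(b,\sigma).$$
Then $\varphi_w(1)\ge1/8$. Also $\mathbb E\varphi_w(a_0)=u(a_0z,\tilde\sigma)$ for some $\tilde\sigma\in[(1-a_0)\sigma_0,\sigma_0]$, and by (4) this is at most $1/64$. By Markov's inequality, with probability at least $1/2$ we have both $\varphi_w(a_0)\le1/16$ and $\|w\|\le1/(2n)$.

Fix such a $w$. The derivative
$$\varphi_w'(a)=\frac{(z-w)\cdot G+\sigma'H}{\sigma}$$
is at most $m^8$, and its integral over $[a_0,1]$ is at least $1/16$. Hence $\varphi_w'\ge1/32$ on a set of measure at least $m^{-8}/32$. On that set $\|b\|\le2$ and
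$$\Gamma\ge(b-w)\cdot G+\sigma H=a\sigma\,\varphi_w'(a)\ge m^{-12}/32\ge\kappa.$$
The pair is thus useful with probability at least $m^{-8}/64\ge\kappa$, and Theorem 1 applies. $\square$

## 3 An escape scheme based on smoothing

It remains to treat the case in which almost all observations near the center have the same value $t>L^\star$. We need to find a point $z$ as in Theorem 3.

A random walk in $\{L\le t\}$ could stall in thin parts of this set. Gaussian smoothing would remove that difficulty, but it can destroy (1), because $K$ may be much thinner than the smoothing width. We use instead a transform that inspects whole segments starting near the center.

Let $w\sim N(0,\sigma_0^2I)$ and $\theta=1-1/n$. Define
$$p_a(x)=\mathbb P\big(L(ax+(1-a)w)>t\big),\qquad V(x)=\max\Big\{\max_{0\le a\le\theta}p_a(x),\ \|x\|-1\Big\},$$
$$q(x)=\mathbb P\big(L(\theta x+(1-\theta)w)<t\big).$$
The function $V$ penalizes higher steps, while $q$ detects lower ones. The walk has to leave the set
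$$D=\{x\notin K:\ V(x)\le1/4,\ q(x)\le1/4\}.$$

**Theorem 4** *The function $V$ satisfies (1) with the same bottom $K$, and it is $m^4$-Lipschitz. Moreover $\operatorname{vol}D\le8M\operatorname{vol}K$.*

**Proof** Let $y\in K$, $x_s=(1-s)x+sy$ and $a\in[0,\theta]$. Put $a'=a(1-s)/(1-as)$, which lies in $[0,a]$. For every $w$,
$$ax_s+(1-a)w=(1-as)\big[a'x+(1-a')w\big]+as\,y.$$
By (1), $p_a(x_s)\le p_{a'}(x)\le V(x)$. The function $(\|x\|-1)_+$ is convex, nonnegative and zero on $K$, so it too satisfies (1). Hence $V(x_s)\le V(x)$.

With $A=\{L\le t\}$ we have $p_a(x)=1-u(ax,(1-a)\sigma_0)$, and $(1-a)\sigma_0\ge m^{-4}$. The Lipschitz bound follows from (4).

For $x\in D$, the point $\theta x+(1-\theta)w$ lies in $\{L=t\}$ with probability at least $1/2$. The integral of this probability over all $x\in\mathbb R^n$ is $\theta^{-n}\operatorname{vol}\{L=t\}\le4M\operatorname{vol}K$. The volume bound follows. $\square$

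Put
$$\beta=m^2,\qquad h=m^{-7},\qquad N=\lceil M\rceil m^{17}.$$
For $\|x\|\ge2$ we know $V(x)=\|x\|-1$ exactly. For $\|x\|<2$, (4) shows that $a\mapsto p_a(x)$ is $2m^4$-Lipschitz, so it suffices to estimate $p_a(x)$ on a grid of mesh $m^{-7}$. With $\mathrm{poly}(m)$ evaluations we thus obtain an estimate $W(x,\omega)$ such that, for each $x$,
$$|W(x,\omega)-\beta V(x)|\le1\tag{7}$$
except on a negligible event. Here $\omega\in\Omega$ denotes the random sample used.

The walk is a Metropolis chain that retains the sample attached to its current point, as in the pseudo-marginal method [Andrieu and Roberts, 2009].

```
Procedure Escape(t)
    x = uniform point in B(0,h); draw ω;
    repeat N+1 times
        evaluate L(x); estimate q(x) within 1/32;
        if (the estimate is at least 3/16) return x;
        x' = x + hξ; draw a new ω';
        with probability (1/2) min{1, exp(W(x,ω) − W(x',ω'))}
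            (x,ω) = (x',ω');
    end repeat
end Procedure
```

We do not show that this chain mixes rapidly. We only bound the time it spends in $D$, and this is why the volume of the lower steps plays no role.

For a bounded measurable $\psi:\mathbb R^n\times\Omega\to\mathbb R$ define
$$F(x)=\big(\mathbb E\,\psi(x,\omega)^2\big)^{1/2},\qquad \Delta(x)=\mathbb E\Big[\big(\psi(x,\omega)-\psi(x+h\xi,\omega')\big)^2\,\mathbf 1_{\|\xi\|\le m}\Big],$$
with $\omega,\omega',\xi$ independent.

We use the following consequence of displacement convexity ([McCann, 1997]; see also [Santambrogio, 2015, Section 7.3]). *Let $(X,Y)$ be the optimal coupling, for quadratic cost, of two compactly supported probability densities on $\mathbb R^n$, both bounded by $\lambda$. Then $(1-s)X+sY$ has a density bounded by $\lambda$ for every $s\in[0,1]$.* The use of such density bounds to prove Poincaré inequalities is known from metric geometry; see [Rajala, 2012].

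**Theorem 5** *If $\psi$ vanishes outside $D\times\Omega$, then*
$$\int F^2e^{-\beta V}dx\le CMm^{14}\int\Delta\,e^{-\beta V}dx.$$

**Proof** Let $\|x-x'\|\le h$. The laws of $x+h\xi$ and $x'+h\xi$, each restricted to $\|\xi\|\le m$, have a common part of mass at least $0.6-2/m\ge1/2$. For every $(z,\omega')$, the triangle inequality in $L^2(\Omega)$ gives
$$(F(x)-F(x'))^2\le2\,\mathbb E_\omega\big(\psi(x,\omega)-\psi(z,\omega')\big)^2+2\,\mathbb E_\omega\big(\psi(x',\omega)-\psi(z,\omega')\big)^2.$$
Averaging over $\omega'$ and integrating $z$ over the common part, we get
$$(F(x)-F(x'))^2\le4\big(\Delta(x)+\Delta(x')\big).\tag{8}$$

Fix $\tau\ge0$ such that $D_\tau=D\cap\{V\le\tau\}$ has positive volume. Let $(X,Y)$ be the optimal coupling of the uniform distributions on $D_\tau$ and on $K$. With $J=3m^7$, put
$$X_j=X+\tfrac jJ(Y-X),\qquad j=0,\dots,J.$$
Since $\|X\|\le5/4$ and $\|Y\|\le1$, consecutive points are at distance at most $h$. Since $F(Y)=0$, Cauchy–Schwarz and (8) give
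$$F(X)^2\le8J\sum_{j=0}^J\Delta(X_j).$$

By Theorem 4, every $X_j$ lies in $\{V\le\tau\}$. By the same theorem both uniform densities are at most $8M/\operatorname{vol}D_\tau$, and hence so is the density of $X_j$. Taking expectations,
$$\int_{D_\tau}F^2dx\le64MJ(J+1)\int_{\{V\le\tau\}}\Delta\,dx.$$
This holds trivially when $D_\tau$ has volume zero. Multiply by $\beta e^{-\beta\tau}$ and integrate over $\tau\ge0$. The claim follows, because $\int_{V(x)}^\infty\beta e^{-\beta\tau}d\tau=e^{-\beta V(x)}$. $\square$

**Theorem 6** *Suppose $t>L^\star$ and $V(0)\le1/100$. Procedure Escape uses $M\cdot\mathrm{poly}(m)$ evaluations. Except on a negligible event, it either evaluates $L$ at a point of $K$ or returns $x$ with $\|x\|\le5/4$ and $q(x)\ge1/8$.*

**Proof** For the analysis, truncate $W$ so that (7) always holds. This alters the run only on a negligible event. Let $x_0,\dots,x_N$ be the positions of the chain when the return instruction is ignored.

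The transition operator $Q$ is reversible for the measure $\mu=e^{-W(x,\omega)}dx\,\mathbb P(d\omega)$. Because of the factor $1/2$, it is positive semidefinite on $L^2(\mu)$. Since $V\ge(\|x\|-1)_+$,
$$\int e^{-\beta V/2}dx\le\operatorname{vol}B\,\Big(1+n\int_0^\infty e^{(n-\beta/2)r}dr\Big)\le2\operatorname{vol}B.$$
Thus $\mu$ has total mass at most $2e\operatorname{vol}B$, and
$$\mu\big(\{V>1/4\}\times\Omega\big)\le2e^{1-\beta/8}\operatorname{vol}B.$$

On $B(0,h)$ we have $V\le1/100+m^4h\le1/16$. The initial law therefore has density at most
$$\Lambda=\frac{e^{1+\beta/16}}{h^n\operatorname{vol}B}$$
with respect to $\mu$. As $\mu$ is invariant, the same bound holds at every time. Hence the probability that $V(x_k)>1/4$ for some $k\le N$ is at most
$$2e^2(N+1)\,m^{7m}e^{-m^2/16},$$
and this event is negligible.

Next we bound the probability of remaining in $D$. If $\|\xi\|\le m$, then $\beta V(x+h\xi)\le\beta V(x)+1$. For $\psi$ as in Theorem 5, (7) gives
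$$
\begin{aligned}
\langle\psi,(I-Q)\psi\rangle_\mu&=\frac14\int\mathbb E\Big[\big(\psi(x,\omega)-\psi(x+h\xi,\omega')\big)^2\min\big\{e^{-W(x,\omega)},e^{-W(x+h\xi,\omega')}\big\}\Big]dx\\
&\ge\frac1{4e^2}\int\Delta\,e^{-\beta V}dx\ \ge\ \frac{c}{Mm^{14}}\,\|\psi\|_\mu^2.
\end{aligned}
$$
Bounded functions are dense in $L^2(\mu)$. So the operator $Q_D$ of the chain killed outside $D\times\Omega$, which is positive semidefinite, has norm at most $1-c/(Mm^{14})$. It follows that
$$\mathbb P(x_0,\dots,x_N\in D)\le\Lambda\,\langle\mathbf 1_D,Q_D^N\mathbf 1_D\rangle_\mu\le 2e\Lambda\operatorname{vol}B\;e^{-cm^3}\le e^{m^2-cm^3},$$
so this event is negligible as well.

Outside these events, and when all estimates of $q$ are correct, every $x_k$ has norm at most $5/4$, and some $x_k$ lies in $K$ or has $q(x_k)>1/4$. In the latter case the procedure returns at time $k$ or earlier. Any returned point has $q\ge3/16-1/32>1/8$. $\square$

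## 4 An algorithm based upon cuts and escapes

We use the shallow-cut ellipsoid update [Grötschel et al., 1988, Chapter 3]. For a unit vector $\nu$, the set $\{y\in B:\nu\cdot y\le1/(2n)\}$ lies in an explicitly given ellipsoid whose volume, relative to $B$, is
$$\Big(1+\frac{3}{4(n^2-1)}\Big)^{(n-1)/2}\Big(1-\frac1{2(n+1)}\Big)\le e^{-1/(8(n+1))}.\tag{9}$$

Given $t$, write
$$\alpha_-(\sigma)=\mathbb P(L(\sigma\xi)<t),\qquad \alpha_+(\sigma)=\mathbb P(L(\sigma\xi)>t).$$
Let $\Sigma$ be a grid of $\mathrm{poly}(m)$ points from $\sigma_0$ down to $\sigma_0/n$, with mesh at most $0.001/\sqrt n$ in $\log\sigma$. By (4), $\alpha_\pm$ vary by at most $0.001$ between consecutive points.

```
Procedure FunnelDescent(R, ρ, M)
    // record: the best point evaluated so far, in any subroutine
    E = B(0,R);
    repeat 13m² times
        change coordinates so that E is the unit ball;
        t = median of poly(m) observations of L(σ₀ξ);
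        estimate α₋ and α₊ within 0.001 at all points of Σ;
        if (some estimate exceeds 0.005)
            σ₁ = largest point of Σ where this happens;
            A = {L < t} if it happens for α₋, otherwise A = {L ≤ t};
            ν = cut from Theorem 2;
        else
            // the center lies on a plateau
            x = Escape(t);
            ν = cut from Theorem 3, with A = {L < t} and z = θx;
        end if
        if (a subroutine returned nothing) return record;
        update E with ν;
    end repeat
    return record;
end Procedure
```

**Theorem 7 (main result)** *Let $n\ge2$ and let $L$ satisfy (1) and (2). There is a randomized algorithm which, given $n,R,\rho,M$, performs at most $M\cdot\mathrm{poly}(n,\log(R/\rho))$ evaluations of $L$ and returns a global minimizer with probability at least $1/2$. It uses the values of $L$ only through comparisons.*

**Proof** The case $M>e^m$ was settled in Section 2.1. Otherwise we run FunnelDescent, whose cost is $M\cdot\mathrm{poly}(m)$. Consider an iteration that starts with $K\subset E$. The volume of $E$ never increases, so (3) holds. We show that, except on a negligible event, the iteration evaluates a minimizer or produces a cut.

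If $t=L^\star$, a minimizer has been evaluated, so assume $t>L^\star$. By Hoeffding's inequality the sample median satisfies $\alpha_\pm(\sigma_0)\le0.51$, except on a negligible event. We may also assume that all estimates of $\alpha_\pm$ are correct.

Suppose some estimate exceeds $0.005$. The corresponding probability at $\sigma_1$ is at least $0.004$. It is at most $0.51$ if $\sigma_1=\sigma_0$. Otherwise it is at most $0.007$, by comparison with the preceding grid point. In both cases $0.004\le u(0,\sigma_1)\le0.996$, and Theorem 2 gives a cut.

If no estimate exceeds $0.005$, then $\alpha_\pm\le0.007$ on all of $[\sigma_0/n,\sigma_0]$. In particular
$$V(0)=\max_{\sigma_0/n\le\sigma\le\sigma_0}\alpha_+(\sigma)\le1/100.$$
By Theorem 6, Escape evaluates a minimizer or returns $x$ with $\|x\|\le5/4$ and $q(x)\ge1/8$. For $A=\{L<t\}$ we have $u(0,\sigma_0)=\alpha_-(\sigma_0)\le1/100$ and $u(\theta x,\sigma_0/n)=q(x)$. So Theorem 3 gives a cut.

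Outside a negligible event, a run that never evaluates a minimizer therefore makes $13m^2>8(n+1)m$ valid cuts. By (9), its final ellipsoid contains $K$ and has volume less than $e^{-m}\operatorname{vol}B(0,R)\le\operatorname{vol}K$, which is impossible. $\square$

Taking the best of $k$ independent runs reduces the failure probability to $2^{-k}$. If $M$ is unknown, running the algorithm with the guesses $1,2,4,\dots$ reaches a minimizer within the same order of evaluations, with probability at least $1/2$.

## 5 Lower bounds and comparison with basin hopping

We say that a class of functions *requires $T$ evaluations* if the following holds. For every randomized algorithm that observes only values of $L$ and makes fewer than $T$ evaluations, there is a function in the class on which it evaluates a minimizer with probability below $1/2$.

**Theorem 8**

1. *For every integer $M\ge1$, funnels satisfying (2) with $R/\rho=2\sqrt n\,(M+1)$ require $(M+1)/2$ evaluations.*
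2. *Consider functions on the ball of radius $6$ that take finitely many values, are minimized on a ball of radius $2$, are nonincreasing along all segments to the center of that ball, and have no step of larger volume than that ball. They require $e^{n/32}/2$ evaluations.*
3. *Funnels with $R/\rho=4$ and $\operatorname{vol}\{L=t\}\le\operatorname{vol}\{L<t\}$ for all $t>L^\star$ require $e^{n/32}/2$ evaluations.*

**Proof** In each case we construct a random function $L_v$ that agrees with a fixed $L_0$ outside a set $Z_v$ containing its minimizers, with $\mathbb P(x\in Z_v)\le p$ for every $x$. The runs on $L_v$ and $L_0$ coincide until a point of $Z_v$ is evaluated. Hence $T$ evaluations succeed with probability at most $Tp$, on average over $v$.

*Part 1.* Divide $[0,1]^n$ into $M+1$ equal parallel slabs, and let $K$ be the interior of a random one. Put $L_v=0$ on $K$ and $L_v=L_0=1$ on the rest of the cube. Then $p=1/(M+1)$.

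For the other parts, let $v$ be uniform on the unit sphere, $L_0(x)=\max\{1,\|x\|\}$, and $Z_v=\{x\ne0:\ v\cdot x\ge\|x\|/4\}$. A spherical cap $\{v:v\cdot e\ge\varepsilon\}$, with $\|e\|=1$, has measure at most $e^{-n\varepsilon^2/2}$ [Ball, 1997]. So we may take $p=e^{-n/32}$.

*Part 2.* Let $C_r$ be the convex hull of $\bar B(0,r)$ and the point $4v$. Put $L_v=0$ on $B(4v,2)$, and $L_v(x)=\min\{r\ge1:x\in C_r\}$ elsewhere. Each sublevel set is a union of convex sets containing $4v$, so $L_v$ is nonincreasing towards $4v$.

The ball $B(4v,2)$ lies in $Z_v$. At any other point where $L_v\ne L_0$ we have $x\in C_r$ with $1\le r<\|x\|$. Taking the inner product with $x/\|x\|$ gives $4v\cdot x/\|x\|>r\ge1$, so again $x\in Z_v$.

The step $\{L_v=1\}$ lies in $\bar B+[0,3v]$, whose volume is at most $(1+3n/2)\operatorname{vol}B\le2^n\operatorname{vol}B$. Finally, round $L_v$ and $L_0$ up to multiples of $\eta$, where $1/\eta$ is a large integer. Since $C_{r+\eta}\subset(1+\eta)C_r$ for $r\ge1$, all other steps have arbitrarily small volume.

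*Part 3.* Let $K=B(v/2,1/4)$. Put $L_v(x)=r-5$, where $r$ is the least number in $[1/2,4]$ with $x\in\bar B(rv,r/2)$, and put $L_v(x)=L_0(x)$ if there is no such number. All these balls lie in $Z_v$. Their union over $1/2\le r\le r'$ is convex and contains $K$, and every $\bar B(0,t)$ with $t\ge1$ contains $K$. So (1) holds. The only step of positive volume is $\{L_v=1\}\subset\bar B$, while $\{L_v<1\}\supset B(4v,2)$. $\square$

Part 1 shows that the dependence on $M$ in Theorem 7 is optimal up to factors polynomial in $n$ and $\log M$. Part 2 shows that a descending path of steps does not suffice, even a straight one. For arbitrary descending paths on the discrete cube, exponential hardness goes back to [Aldous, 1983]. Part 3 shows that it is not enough to compare each step with the union of the lower ones.

We next compare with monotonic basin hopping (MBH). It starts from a uniform point of $S$ and then samples uniformly in a ball of fixed radius $r$ around the best local minimum of the current run. Infeasible samples are discarded. Addis et al. observed that MBH fails on an unevenly scaled Rastrigin function. The following is an asymptotic counterpart of that experiment.

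**Theorem 9** *For even $n$ there is a smooth $f$ on a box such that, with gradient flow as local search and ties broken as in Section 2.1, $L$ is a funnel with $M=1$ and $R/\rho=O(n^{3/2})$. For every fixed $r$, with or without uniform restarts, MBH finds its global minimum within $T$ sampled points with probability at most $T\,3^{-n/2}$.*

**Proof** Let $\phi$ be smooth on $[-3/2,3/2]$, with local minima at $0,\pm1$, local maxima at $\pm1/2$, no other stationary points, and $\phi(0)<\phi(\pm1)$. Let $\ell_i=1$ for $i\le n/2$ and $\ell_i=3n$ otherwise. Put $f(x)=\sum_i\phi(x_i/\ell_i)$ on the box $|x_i|\le3\ell_i/2$. The basins are $3^n$ congruent boxes, whose common faces we assign to the inner basin. They form a funnel whose bottom $K$ is the interior of the central box.

If $r\le3n/2$, then almost surely no sample changes the basin index in any of the $n/2$ long coordinates. A run can succeed only if its starting point has all these indices correct, which has probability $3^{-n/2}$.

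If $r>3n/2$, the sampling ball contains a cube of side $3\sqrt n$. Each sample then falls in $K$ with probability at most $(3n)^{n/2}/(3\sqrt n)^n=3^{-n/2}$, and each starting point does so with probability $3^{-n}$. $\square$

### 5.1 Comments on the assumptions

Divide a box into congruent cells indexed by integer vectors. Give the cells any values that strictly increase whenever one index moves away from zero, and apply any invertible affine map. After breaking ties, the result is a funnel with $M=1$. The variables may interact in any manner consistent with this monotonicity, and the map may be unknown. Its conditioning enters only through $\log(R/\rho)$.

The Rastrigin function on $[-5.12,5.12]^n$, with gradient flow as local search, also gives a funnel. Its basins are products of intervals whose interior endpoints solve
$$x-\frac1{2\pi}\arcsin\frac{x}{10\pi}=k+\frac12,\qquad k\in\mathbb Z.$$
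The derivative of the left side varies by a factor below $1.00007$ on the domain. We may thus take $M=1.00007^n$. This is exponential in principle, but it is below $2$ for $n\le9000$.

Theorem 7 does not require $L$ to be a step function. It gives a polynomial bound for every funnel without plateaux above its minimum, with no continuity assumption.

Finally, suppose that only $\max\{L,t_0\}$ satisfies (1) and (2), so that the landscape below $t_0$ is arbitrary. The runs on $L$ and on $\max\{L,t_0\}$ coincide until a value at most $t_0$ is observed. Such a value is therefore reached within the same bound.

## 6 Conclusions

The one-dimensional funnel condition has an extension to every dimension that controls the complexity of global optimization. If $L$ descends towards every point of a convex bottom, the worst-case number of local searches is the relative volume $M$ of the largest step, up to factors polynomial in $n$ and $\log(R/\rho)$. The number of local minima and the height of the barriers do not enter. Descent towards a single point gives no such guarantee.

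The result concerns complexity. We have not optimized the polynomial, whose degree is several tens, and we do not propose the algorithm for practical use. Nor does the theorem analyze the heuristic of Addis et al. It remains open whether a method as simple as theirs attains a bound of this kind, and whether the bound survives when (1) fails on a few basins above the bottom.
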